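\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{DF}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\be}{\bm\epsilon}
\newcommand{\bx}{\bm x}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ber}{\mathsf{Ber}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{The Complexity of Optimal Mean Estimation\\ Under Heterogeneous Privacy Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When every user sets their own level of pure Differential Privacy (DP), an algorithm of Chaudhuri, Miagkov and Courtade estimates a bounded mean in near-linear time, with squared error within a constant factor of the minimax risk. We ask how far this factor can be reduced. We show that, unless the polynomial hierarchy collapses, no estimator running in worst-case polynomial time achieves the factor $1+2^{-n^c}$ for all demands of $n$ users, for any fixed $c>0$. Computing the minimax risk to a requested number of bits is \#P-hard, and computing it exactly by arithmetic operations and exponentials takes $n(n-1)/2$ comparisons. These bounds come from an exact solution of the problem when the privacy levels sum to at most $3/2$. There the risk is given by the area of a polygon with one vertex for each distinct subset sum of the levels. Conversely, for arbitrary demands and every fixed $\gamma>0$, the factor $1+\gamma$ is achievable with $O(n)$ real-number operations.
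\end{abstract}

\section{Introduction}

Differential Privacy (DP) \cite{DMNS} limits the effect that one person's data can have on a published statistic. People disagree about how strict this limit should be, and heterogeneous DP \cite{AGK,JYC} lets user $i$ choose a level $\epsilon_i$ of their own. The server then has a design problem to solve before it touches the data: given the list of demands, find the most accurate estimator that honors all of them.

For the mean of a bounded distribution, Chaudhuri, Miagkov and Courtade \cite{CMC} solve this problem up to a constant. Their algorithm, ADPM, releases a weighted average with Laplace noise, runs in $O(n\log n)$ time, and is proved to be within a factor $226816$ of the minimax risk for every list of demands. They point out that the constant was not optimized. Since private data is scarce and computation is cheap, one would gladly spend polynomial time to remove the factor altogether. The problem has a single scalar parameter, and for equal demands the geometric mechanism is exactly optimal for counting \cite{GRS}, so this may seem a modest goal.

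\subsection{Our Contribution}

We show that the goal is out of reach. No estimator with worst-case polynomial running time is within a factor $1+2^{-n^c}$ of the minimax risk for all demands, unless the polynomial hierarchy collapses. The risk itself is \#P-hard to compute to high precision. We also give an unconditional quadratic lower bound for computing it exactly with real-number operations.

The reason is that the optimal estimator depends on the arithmetic of the demands. When $\sum_i\epsilon_i\le 3/2$, we find the minimax risk and a minimax estimator exactly, for every $n$. Every minimax estimator then has one output value for each distinct subset sum of $\epsilon_1,\ldots,\epsilon_n$. The probability of that value is set by the gaps to the neighboring subset sums, and any nearly minimax estimator has to reproduce these probabilities.

We complement the lower bounds with an approximation scheme. For arbitrary demands and any fixed $\gamma>0$, it is within a factor $1+\gamma$ of the minimax risk and runs in linear time. Thus the constant in \cite{CMC} can be replaced by any number larger than one, at no cost in the order of the running time, while the number one is intractable.

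The scope of the lower bounds should be kept in mind. They concern exact or exponentially accurate optimality, and the hard instances have a small total privacy budget, so their risk is of constant order. On those instances, time polynomial in $n$ and $1/\gamma$ is enough for the factor $1+\gamma$ (Remark~\ref{rem:fptas}).

\subsubsection*{Organization}
Section~\ref{sec:PD} fixes the model and states the results. Sections~\ref{sec:UB} and~\ref{sec:LB} prove matching upper and lower bounds on the risk. Section~\ref{sec:hard} turns them into computational lower bounds, and Section~\ref{sec:apx} gives the approximation scheme. Section~\ref{sec:con} lists what remains open.

\subsection{Related Work}

Affine estimators for heterogeneous demands were studied by Fallah et al.\ \cite{FMMO}, Cummings et al.\ \cite{CEPGZ}, and Chaudhuri and Courtade \cite{CC}, and their optimality up to a constant for all demands is the main theorem of \cite{CMC}. Dong and Ge \cite{DG} study rates for Gaussian data. Cyffers and Ziani \cite{CZ} compare a single privacy threshold with the best affine estimator, which they describe as the best estimator currently known. They ask for a characterization of the optimal estimator when there are more than two levels. Our results answer this exactly for small total budgets and up to $1+\gamma$ in general, and they limit the form that an exact general answer can take. We know of no earlier hardness result or approximation scheme for this minimax problem.

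Closest in spirit is the work of Murtagh and Vadhan \cite{MV}. They show that the optimal composition of mechanisms with unequal privacy parameters is \#P-complete to compute, and can be approximated efficiently. Their problem is one of accounting: the extremal mechanism is a product of randomized responses and is easy to run. We consider a single release, and show that running the optimal mechanism is hard as well. Torkamani et al.\ \cite{TESDM} optimally extend binary-valued heterogeneous mechanisms in time polynomial in the size of the graph of datasets. In our setting that graph has at least $2^n$ vertices.

Several of our tools are borrowed. The estimator of Section~\ref{sec:UB} post-processes a version of the geometric mechanism \cite{GRS} for unevenly spaced points. That version is a tight-constraints mechanism in the sense of ElSalamouny et al.\ \cite{ECP}, and its weights are those found by Leinster and Willerton \cite{LW} for finite subsets of the line. Our contribution there is its minimax optimality among all heterogeneous DP estimators, and the stability of that optimum. Writing a Bayes risk as a mixture of testing risks is classical \cite{OV}. Deriving a collapse from the output probabilities of a sampler is familiar from quantum computing \cite{AA}, and our count of comparisons follows the knapsack bound of Dobkin and Lipton \cite{DL}. The approximation scheme uses sampling according to privacy level \cite{JYC} and a coarse first estimate, as in \cite{KV}.

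\section{Problem Definition and Main Results}\label{sec:PD}

\subsection{Problem Definition}

We use the model of \cite{CMC}, with the data interval shifted to $[0,1]$. The vector $\be\in\mathbb{R}_{>0}^n$ is public, and $S=\sum_i\epsilon_i$ denotes its total.

\begin{DF}[Heterogeneous Differential Privacy]
A randomized map $M:[0,1]^n\to[0,1]$ is $\be$-DP if $\bbP\{M(\bx)\in A\}\le e^{\epsilon_i}\,\bbP\{M(\bx')\in A\}$ for every $i$, every measurable $A$, and all $\bx,\bx'$ that agree outside coordinate $i$.
\end{DF}

The risk of $M$ and the minimax risk are
\[
E(M)=\sup_P\ \bbE_{\bm X\sim P^n}\big[(M(\bm X)-\theta_P)^2\big],\qquad L(\be)=\inf_{M\text{ is }\be\text{-DP}}E(M),
\]
where $P$ ranges over distributions on $[0,1]$ and $\theta_P$ is the mean of $P$. Replacing each $x_i$ by an independent $\Ber(x_i)$ bit preserves privacy (Lemma~\ref{lem:mix}(A) in the Appendix) and turns $P$ into $\Ber(\theta_P)$. We may therefore take datasets in $\{0,1\}^n$ and $P=\Ber(\theta)$ throughout.

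\subsection{Main Results}

\begin{thm}[Hardness]\label{thm:hard}
The following hold, even if only demands with $S\le3/2$ are allowed.
\begin{itemize}
\item[A)] Given a rational vector $\be$ and an integer $p$ in unary, computing $L(\be)$ to within $2^{-p}$ is \#P-hard under Turing reductions.
\item[B)] Fix $c>0$. Suppose a probabilistic Turing machine takes a rational $\be$ and $\bx\in\{0,1\}^n$, always halts in time polynomial in the input length, and for each $\be$ is an $\be$-DP estimator with risk at most $(1+2^{-n^c})L(\be)$. Then $\mathsf{coNP}\subseteq\mathsf{AM}$, and the polynomial hierarchy collapses to its second level.
\item[C)] A finite computation tree that uses real constants, the operations $+,-,\times,\div,\exp$ and two-way comparisons, and outputs $L(\be)$ exactly for $n$ users, makes at least $n(n-1)/2$ comparisons on some input.
\end{itemize}
\end{thm}

All three parts rest on a formula for $L(\be)$. Let $u(\bx)=\langle\be,\bx\rangle-S/2$, and list the distinct centered subset sums as
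\[
\cU(\be)=\{u(\bx):\bx\in\{0,1\}^n\}=\{u_1<\cdots<u_m\}.
\]
This set is symmetric about $0$, and $u_m=S/2$. Put $u_0=-\infty$ and $u_{m+1}=+\infty$. The points $(\tanh u_j,\sech u_j)$ lie in order on the upper unit semicircle, from $(-1,0)$ to $(1,0)$. Define
\begin{equation}\label{eq:V}
V(\be)=\frac{e^{-S/2}}{4}\,\mathrm{Area}\Big(\mathrm{conv}\{(\tanh u_j,\sech u_j):0\le j\le m+1\}\Big).
\end{equation}

\begin{thm}[Exact Risk]\label{thm:exact}
If $S\le3/2$, then $L(\be)=V(\be)$, and the infimum is attained. Every estimator that attains it has exactly $|\cU(\be)|$ possible outputs on every dataset.
\end{thm}

For example, the demands $\epsilon_i=1/n$ call for $n+1$ output values, while the demands $\epsilon_i=2^{-i}$ call for $2^n$.

In the next theorem, as in \cite{CMC}, time is counted in operations on real numbers. Arithmetic, comparisons, floors, elementary functions and uniform random draws each have unit cost.

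\begin{thm}[Approximation Scheme]\label{thm:apx}
For every $\gamma\in(0,1/2)$, every $n$ and every $\be\in\mathbb{R}^n_{>0}$, an $\be$-DP estimator with risk at most $(1+\gamma)L(\be)$ can be run from the input $(\gamma,\be,\bx)$ in time
\[
\gamma^{-O(1)}\,n+\exp\!\big(O(\gamma^{-1}\log^2(1/\gamma))\big).
\]
\end{thm}

Here and below, $O(\cdot)$ hides only universal constants. Theorem~\ref{thm:exact} follows from Theorem~\ref{thm:UB} (Section~\ref{sec:UB}) and Theorem~\ref{thm:LB} (Section~\ref{sec:LB}).

\section{Upper Bound}\label{sec:UB}

Let $y_j=(1+\tanh u_j)/2$, so that $y_0=0$ and $y_{m+1}=1$. For $1\le j\le m$, let
\[
h_j=\frac12\tanh\frac{u_j-u_{j-1}}2+\frac12\tanh\frac{u_{j+1}-u_j}2 .
\]
The \emph{subset-sum estimator} $M^*$ is defined by
\begin{equation}\label{eq:Mstar}
\bbP\{M^*(\bx)=y_j\}=h_j\,e^{-|u_j-u(\bx)|},\qquad 1\le j\le m.
\end{equation}

\begin{thm}[Upper Bound]\label{thm:UB}
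Equation \eqref{eq:Mstar} defines an $\be$-DP estimator. If $S\le3/2$, then $E(M^*)=V(\be)$.
\end{thm}

We first check the normalization and find the error at $\theta\in\{0,1\}$. The proof of the theorem then shows that no other $\theta$ is worse.

\begin{lemma}\label{lem:norm}
For every $u\in\cU(\be)$, we have $\sum_{j=1}^m h_je^{-|u_j-u|}=1$.
\end{lemma}
\begin{proof}
Group the sum by the intervals $[a,b]=[u_j,u_{j+1}]$, $0\le j\le m$. None contains $u$ in its interior, so each contributes
\[
\tfrac12\tanh\tfrac{b-a}2\,\big(e^{-|a-u|}+e^{-|b-u|}\big)=\tfrac12\big|e^{-|a-u|}-e^{-|b-u|}\big|=\int_a^b\tfrac12e^{-|z-u|}\,dz .
\]
These integrals add up to one.
\end{proof}

On the constant datasets $\bm 0$ and $\bm 1$, the value $y_j$ has probability $h_je^{-S/2-u_j}$ and $h_je^{-S/2+u_j}$, respectively. If one of these two datasets is picked by a fair coin, then $y_j$ has probability
\begin{equation}\label{eq:nu}
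\nu_j=e^{-S/2}h_j\cosh u_j ,
\end{equation}
and the posterior probability of $\bm 1$ given the output $y_j$ is $y_j$ itself.

\begin{lemma}\label{lem:ends}
The mean-squared error of $M^*$ equals $V(\be)$ at $\theta=0$ and at $\theta=1$.
\end{lemma}
\begin{proof}
The two errors are equal by symmetry. Their average is $\sum_j\nu_jy_j(1-y_j)=\frac14e^{-S/2}\sum_jh_j\sech u_j$. In the last sum, a bounded interval $[a,b]=[u_j,u_{j+1}]$ contributes
\begin{equation}\label{eq:tri}
\tfrac12\tanh\tfrac{b-a}2\,(\sech a+\sech b)=\frac{\sinh b-\sinh a}{2\cosh a\cosh b}.
\end{equation}
This is the area of the triangle with vertices $(0,0)$, $(\tanh a,\sech a)$ and $(\tanh b,\sech b)$. Each unbounded interval contributes $\frac12\sech(S/2)$, which is again the area of its triangle. The triangles tile the polygon in \eqref{eq:V}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:UB}}]
Lemma~\ref{lem:norm} shows that \eqref{eq:Mstar} is a distribution. Flipping $x_i$ moves $u(\bx)$ by $\epsilon_i$, which gives privacy.

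Write $Z=2M^*(\bm X)-1$ and $t=2\theta-1$. By symmetry we may take $t\in[0,1]$. Pairing $u_j$ with $-u_j$ shows that $\bbE[Z\mid\bm 1]=\bbE[Z^2\mid\bm 1]$. Call this number $v$, so that $4V(\be)=1-v$ by Lemma~\ref{lem:ends}. Since $|Z|\le\tanh(3/4)<2/3$, we have $v<1/2$.

Fix $\bx$ and let $u=u(\bx)$. For $r\ge0$ in $\cU(\be)$,
\[
\frac{\bbP\{|Z|=\tanh r\mid\bx\}}{\bbP\{|Z|=\tanh r\mid\bm1\}}=\frac{e^{-|r-u|}+e^{-|r+u|}}{2e^{-S/2}\cosh r}.
\]
This ratio is constant for $r\le|u|$ and decreasing for $r\ge|u|$. Hence $|Z|$ is stochastically largest on the dataset $\bm1$, and $\bbE Z^2\le v$ for every $t$.

Next, the output laws on two datasets that differ in bit $i$ have likelihood ratio in $[e^{-\epsilon_i},e^{\epsilon_i}]$. Their total variation distance is therefore at most $\tanh(\epsilon_i/2)\le\epsilon_i/2$, and the two means of $Z$ differ by at most $2\epsilon_i/3$. Summing over $i$ gives $\frac{d}{d\theta}\bbE Z\le2S/3\le1$, so $\bbE Z\ge v-(1-t)/2$. Thus
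\[
\bbE(Z-t)^2\le v-2t\Big(v-\frac{1-t}2\Big)+t^2=(1-v)-(1-t)(1-2v)\le4V(\be).\qedhere
\]
\end{proof}

\section{Lower Bound}\label{sec:LB}

Let $M$ be any $\be$-DP estimator. Let $\Theta$ be a fair bit, let $Y=M(\Theta,\ldots,\Theta)$, and put $B(M)=\bbE(Y-\Theta)^2$. The point masses at $0$ and $1$ are admissible distributions, so $B(M)\le E(M)$.

Only two datasets occur in this experiment. However, $M$ must also have an output distribution on every dataset between them, and this gives one constraint for each subset sum.

\begin{thm}[Lower Bound]\label{thm:LB}
For every $\be$ and every $\be$-DP estimator $M$, the excess $\xi=B(M)-V(\be)$ is non-negative. Moreover, if $0<d\le\min_{0\le k\le m}(y_{k+1}-y_k)$, then
\begin{equation}\label{eq:stab}
\big|\,\bbP\{|Y-y_j|<d/2\}-\nu_j\big|\le\frac{\xi}{d^2}+\frac{5\sqrt\xi}{d},\qquad1\le j\le m .
\end{equation}
\end{thm}

Let $\Pi=\bbP\{\Theta=1\mid Y\}$. For $0\le j\le m+1$, define the tent function $t_j(p)=\min\{(1-p)y_j,\ p(1-y_j)\}$ on $[0,1]$. Each tent vanishes at $0$ and $1$, and $t_0=t_{m+1}=0$. For $1\le j\le m$, the slope of $t_j$ drops by one at $y_j$.

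\begin{lemma}\label{lem:tent}
For $1\le j\le m$, the slack $\sigma_j=\bbE\,t_j(\Pi)-\frac14e^{-S/2}\sech u_j$ is non-negative. It is zero when $M=M^*$.
\end{lemma}
\begin{proof}
Let $f_{\bx}$ be the density of $M(\bx)$ with respect to a common dominating measure. Then $Y$ has density $(f_{\bm0}+f_{\bm1})/2$, and $\Pi=f_{\bm1}/(f_{\bm0}+f_{\bm1})$. Since $y_j=e^{u_j}/(2\cosh u_j)$,
\[
\bbE\,t_j(\Pi)=\frac{e^{-S/2}\sech u_j}{4}\int\min\big\{e^{S/2+u_j}f_{\bm0},\ e^{S/2-u_j}f_{\bm1}\big\}.
\]
Choose $\bx$ with $u(\bx)=u_j$. Changing one bit at a time from $\bx$ to $\bm0$, or from $\bx$ to $\bm1$, shows that both terms in the minimum are at least $f_{\bx}$ almost everywhere. So the integral is at least one. For $M^*$ it equals $\sum_kh_ke^{-|u_k-u_j|}=1$.
\end{proof}

\begin{lemma}\label{lem:id}
Let $g(p)=(p-y_j)(y_{j+1}-p)$ for $p\in[y_j,y_{j+1}]$, $0\le j\le m$. Then
\begin{equation}\label{eq:id}
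B(M)-V(\be)=\bbE(Y-\Pi)^2+\bbE\,g(\Pi)+\sum_{j=1}^m(y_{j+1}-y_{j-1})\,\sigma_j .
\end{equation}
\end{lemma}
\begin{proof}
We have $B(M)=\bbE(Y-\Pi)^2+\bbE[\Pi(1-\Pi)]$. The function $p(1-p)-g(p)$ is continuous, vanishes at $0$ and $1$, and is linear with slope $1-y_j-y_{j+1}$ on $[y_j,y_{j+1}]$. Comparing changes of slope shows that it equals $\sum_{j=1}^m(y_{j+1}-y_{j-1})t_j(p)$. Finally, by the trapezoid rule, $\sum_j(y_{j+1}-y_{j-1})\sech u_j$ is the area in \eqref{eq:V}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:LB}}]
The three terms on the right of \eqref{eq:id} are non-negative. So $\xi\ge0$, and each of them is at most $\xi$. In particular, $\sum_k\sigma_k\le\xi/(2d)$.

Let $\Lambda$ be the piecewise linear function that equals one at $y_j$ and zero at every other $y_k$. With $\alpha=y_j-y_{j-1}$ and $\beta=y_{j+1}-y_j$,
\[
\Lambda=(\alpha^{-1}+\beta^{-1})\,t_j-\alpha^{-1}t_{j-1}-\beta^{-1}t_{j+1}.
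\]
The coefficients are at most $2/d$ in absolute value. For $M^*$, all slacks vanish and $\bbE\Lambda(\Pi)=\nu_j$. Hence, for $M$, we have $|\bbE\Lambda(\Pi)-\nu_j|\le\xi/d^2$.

Let $\Pi'$ be a point of $\{y_0,\ldots,y_{m+1}\}$ nearest to $\Pi$. Then $(\Pi-\Pi')^2\le g(\Pi)$, so $\bbE|\Pi-\Pi'|\le\sqrt\xi$ and $\bbE|Y-\Pi'|\le2\sqrt\xi$. Since $\Lambda$ is $(1/d)$-Lipschitz, $|\bbE\Lambda(\Pi)-\bbP\{\Pi'=y_j\}|\le\sqrt\xi/d$. The events $\{\Pi'=y_j\}$ and $\{|Y-y_j|<d/2\}$ coincide unless $|Y-\Pi'|\ge d/2$, which has probability at most $4\sqrt\xi/d$. Adding the three errors gives \eqref{eq:stab}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}}]
Theorems~\ref{thm:UB} and~\ref{thm:LB} give $L(\be)=E(M^*)=V(\be)$. If $E(M)=V(\be)$, then $\xi=0$. Letting $d\to0$ in \eqref{eq:stab} gives $\bbP\{Y=y_j\}=\nu_j$, and these numbers are positive and sum to one. Under pure DP the output laws on all datasets have the same null sets, so each has support $\{y_1,\ldots,y_m\}$.
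\end{proof}

\begin{rem}[A Bound on $S$ Is Needed]
For $n=1$, we have $V(\be)=\frac14\sech^2(S/2)$. An estimator with $\xi=0$ outputs only $y_1$ and $y_2$, so its error at $\theta=1/2$ is $\frac14\tanh^2(S/2)$. No estimator therefore has risk $V(\be)$ once $S>2\operatorname{arcsinh}1\approx1.76$.
\end{rem}

\section{Hardness}\label{sec:hard}

We prove the three parts of Theorem~\ref{thm:hard} in turn.

\subsection{Computing the Risk}

Splitting one user into two, each with half the privacy level, adds vertices to the polygon. The resulting change in risk counts subset sums.

\begin{lemma}\label{lem:split}
Let $a_1,\ldots,a_k$ be positive integers with $F$ distinct subset sums. Let
\[
\be'=\lambda(3a_1,\ldots,3a_k,2),\qquad\be''=\lambda(3a_1,\ldots,3a_k,1,1),
\]
with $\lambda$ chosen so that both totals equal $S=2^{-k-2}$. Then
$\big|8\lambda^{-3}\big(L(\be'')-L(\be')\big)-F\big|\le1/4$.
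\end{lemma}
\begin{proof}
The set $\cU(\be')$ consists of $F$ pairs $\{w-\lambda,w+\lambda\}$, whose midpoints $w$ are at least $3\lambda$ apart. The set $\cU(\be'')$ is obtained by adding the midpoints. So the polygon gains $F$ triangles with disjoint interiors.

The chord between the points with parameters $a<b$ has length $2\sinh(\frac{b-a}2)/\sqrt{\cosh a\cosh b}$. The area of a triangle inscribed in the unit circle is a quarter of the product of its sides. The triangle at $w$ therefore has area
\[
\frac{2\sinh^2(\lambda/2)\sinh\lambda}{\cosh(w-\lambda)\cosh w\cosh(w+\lambda)}=\frac{\lambda^3}2\,r_w,\qquad|r_w-1|\le S^2 .
\]
Here we used $1\le\sinh(z)/z\le e^{z^2/6}$, $1\le\cosh z\le e^{z^2/2}$ and $|w\pm\lambda|\le S/2$. By Theorem~\ref{thm:exact}, $8\lambda^{-3}(L(\be'')-L(\be'))=\sum_we^{-S/2}r_w$. Each term is within $S$ of one, and $FS\le1/4$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hard}(A)}]
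We use two known results on loopless multigraphs. First, the number of distinct out-degree vectors of the orientations of a graph equals its number of forests, that is, acyclic edge sets \cite{Sta,KW}. Second, counting forests is \#P-hard, being the evaluation of the Tutte polynomial at $(2,1)$ \cite{JVW}.

Take a graph with $k$ edges and vertices numbered $0,1,2,\ldots$. To an edge $e=\{v,w\}$ with $v>w$, assign $a_e=(k+1)^v-(k+1)^w$. Identify an orientation with the set of edges that leave their larger endpoint. The sum of $a_e$ over this set differs by a constant from $\sum_v\mathrm{outdeg}(v)(k+1)^v$. Out-degrees are at most $k$, so this number determines the out-degree vector. Hence $F$ is the number of forests.

The vectors $\be'$ and $\be''$ in Lemma~\ref{lem:split} have polynomial bit length. Knowing both risks to within $\lambda^3/100$ determines $F$ to within $0.25+0.16<1/2$, and hence exactly.
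\end{proof}

\subsection{Running an Optimal Estimator}

An estimator need not know its own risk, so part (B) does not follow from part (A). We show instead that it reveals the gap at the center of $\cU(\be)$. Recall the NP-complete problem \textsc{Subset Sum}: given positive integers $a_1,\ldots,a_k$ with sum $A$ and an integer $0<T\le A$, decide whether some subset sums to $T$. Given such an instance, let
\begin{equation}\label{eq:inst}
\be=\lambda\,(4a_1,\ldots,4a_k,\ 8A,\ 8A+1,\ 8A+1-4T,\ 4A+4T),\qquad\lambda=\frac1{32A+2}.
\end{equation}
Then $S=1$.

\begin{lemma}\label{lem:gap}
Let $M$ be $\be$-DP for the demands \eqref{eq:inst}, with $B(M)\le V(\be)+10^{-7}\lambda^4$. Let $P_M=\bbP\{|Y-\frac12|<\lambda/6\}$. If the instance has a solution, then $P_M\le0.32\lambda$. Otherwise, $P_M\ge0.59\lambda$.
\end{lemma}
\begin{proof}
Half the total of the integers in \eqref{eq:inst} is $16A+1=8A+(8A+1)$. So $\cU(\be)\subset\lambda\mathbb{Z}$, and $u_j=0$ for some $j$. For this index $y_j=1/2$.

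A subset with sum $16A+2$ must contain both odd integers, by reduction modulo $4$. Its other members then sum to $4T$, which rules out $8A$ and $4A+4T$. Hence $\pm\lambda\in\cU(\be)$ exactly when the instance has a solution. In that case \eqref{eq:nu} gives $\nu_j=e^{-1/2}\tanh(\lambda/2)\le0.31\lambda$. Otherwise both gaps at $0$ are at least $2\lambda$, and $\nu_j\ge e^{-1/2}\tanh\lambda\ge0.60\lambda$, as $\lambda\le1/34$.

The derivative of $(1+\tanh u)/2$ exceeds $1/3$ on $[-\frac12,\frac12]$, and $y_1=1-y_m>1/4$. We may thus take $d=\lambda/3$ in \eqref{eq:stab}, whose right side is then less than $0.01\lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hard}(B)}]
Let $\zeta=10^{-7}\lambda^4$. Append to \eqref{eq:inst} further users, with equal levels that total $\zeta$, so that the number $n$ of users satisfies $2^{-n^c}\le\zeta$. Polynomially many are enough. The new total is below $3/2$. The new minimax risk is at most $V(\be)$, since the extra users can be ignored.

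Run the assumed machine on these demands with the extra bits fixed to zero. This is an $\be$-DP estimator $M$ for the original $k+4$ users. Fixing the extra bits changes output probabilities by a factor of at most $e^\zeta$. Since $V(\be)\le1/4$,
\[
B(M)\le e^\zeta(1+\zeta)V(\be)\le V(\be)+\zeta,
\]
and Lemma~\ref{lem:gap} applies.

Now $P_M$ is the density of a set of strings of polynomial length, each consisting of $\Theta$ and the coins of the machine. Membership in this set can be tested in polynomial time. For such a set, the protocol of Goldwasser and Sipser \cite{GS} is an Arthur--Merlin proof that accepts if the size is at least a given number, and rejects if it is smaller by a fixed constant factor. Applied to the densities $0.59\lambda$ and $0.32\lambda$, it proves that the instance has \emph{no} solution. Thus $\mathsf{coNP}\subseteq\mathsf{AM}$, which collapses the polynomial hierarchy to its second level \cite{BHZ}.
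\end{proof}

\subsection{An Unconditional Bound}

Regard the $2^n$ expressions $\frac12\sum_i\pm\epsilon_i$ as linear forms in $\be$. A vector $\be\in\mathbb{R}_{>0}^n$ at which their values are distinct induces an \emph{ordering} of the forms. By scaling, each ordering occurs on a non-empty open set of demands with $S<1$. On that set, Theorem~\ref{thm:exact} and \eqref{eq:tri} give
\begin{equation}\label{eq:Phi}
8e^{S/2}L(\be)-2\sech(S/2)=\Phi(\be):=\sum_{b\text{ immediately follows }a}\frac{\sinh b-\sinh a}{\cosh a\cosh b}.
\end{equation}
For a fixed ordering, $\Phi$ extends to a meromorphic function on $\mathbb{C}^n$.

\begin{lemma}\label{lem:orders}
There are at least $2^{n(n-1)/2}$ orderings, and different orderings give different meromorphic functions $\Phi$.
\end{lemma}
\begin{proof}
Suppose $\epsilon_1,\ldots,\epsilon_k$ have distinct subset sums. These cut $(0,\infty)$ into $2^k$ intervals. We may put $\epsilon_{k+1}$ in any of them, avoiding finitely many values, and the choices give different extensions of the old ordering. Multiplying over $k<n$ gives the count.

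We now recover the ordering from $\Phi$. Negation reverses the ordering, so exactly one consecutive pair has the form $(-a,a)$. Its term, $2\sinh a/\cosh^2a$, is the only one with a double pole along a hyperplane. So $\Phi$ determines this term, including its sign. Subtract it, and call the remainder $\Phi_0$.

For forms $a\ne\pm b$, let $N(a,b)$ be $1$ if $b$ immediately follows $a$, $-1$ if $a$ immediately follows $b$, and $0$ otherwise. Since $N(-b,-a)=N(a,b)$, the terms of $\Phi_0$ with denominator $\cosh a\cosh b$ have total numerator
\[
2N(a,b)(\sinh b-\sinh a)-2N(a,-b)(\sinh b+\sinh a).
\]
If $\alpha a+\beta b$ is one of the forms, then $\alpha+\beta=\pm1$ and $\alpha-\beta=\pm1$. So only $\pm a$ and $\pm b$ lie in the span of $a$ and $b$. We can therefore pick a complex point with $a=-\mathrm{i}\pi/2$ and $b=\mathrm{i}\pi/2$ at which every form other than $\pm a,\pm b$ has non-zero $\cosh$. The function $\Phi_0\cosh a\cosh b$ is holomorphic near this point and takes the value $4\mathrm{i}\,N(a,b)$ there. Hence $\Phi$ determines all consecutive pairs.
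\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hard}(C)}]
Consider a leaf that some input reaches. The expression it outputs is holomorphic on a connected open subset of $\mathbb{C}^n$ containing all inputs that reach it. Indeed, each division removes only the zero set of a holomorphic function that is not identically zero, and this preserves connectedness.

For each ordering, some leaf is reached by a positive-measure subset of its open set of demands. By the identity theorem, the expression at that leaf agrees with $\frac18e^{-S/2}(\Phi+2\sech(S/2))$ wherever both are defined. By Lemma~\ref{lem:orders}, no leaf serves two orderings in this way. So at least $2^{n(n-1)/2}$ leaves are reached, and the path to one of them has at least $n(n-1)/2$ comparisons.
\end{proof}

\section{Near-Optimality in Linear Time}\label{sec:apx}

This section proves Theorem~\ref{thm:apx}, with no restriction on $\be$. We take $\gamma\le1/10$ with $1/\gamma$ an integer, put $q=1-\gamma$, and obtain the factor $1+O(\gamma)$. Rescaling $\gamma$ then gives the theorem. The powers of $\gamma$ are chosen for convenience, and the scheme is not meant to be practical.

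The plan is to locate $\theta$ roughly and then search over all estimators of a few coarsely rounded counts. That search is a linear program whose size depends only on $\gamma$.

Say that an algorithm has \emph{allowance} $b$ at an input bit if flipping the bit multiplies the probability of every event by at most $1+b$. User $i$ thus demands the allowance $b_i=e^{\epsilon_i}-1$. Let $\tau$ be the largest number in $(0,1]$ with
\begin{equation}\label{eq:tau}
\tau\sum_i\min\{b_i,\tau\}\le1 .
\end{equation}

\begin{lemma}\label{lem:scale}
$L(\be)\ge\tau^2/2048$.
\end{lemma}
\begin{proof}
For non-decreasing $\be$ and any $0\le k\le n$, \cite[Theorem 3 and its proof]{CMC} gives
\[
L(\be)\ge\frac1{512}\min\Big\{\frac1{(\epsilon_1+\cdots+\epsilon_k)^2+n-k},\ \frac14\Big\}.
\]
Let $k$ count the users with $b_i<\tau$. As $\epsilon_i\le b_i$, \eqref{eq:tau} gives $\epsilon_1+\cdots+\epsilon_k\le1/\tau$ and $n-k\le1/\tau^2$.
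\end{proof}

Additive errors of $O(\gamma\tau^2)$ are therefore harmless. Set
\[
\Delta=\gamma^{-3}\tau,\qquad W=\gamma^{-8}\tau,\qquad\beta_0=\gamma^2\tau,\qquad\beta_{\max}=\gamma^{-23}\tau,
\]
and define the truncated loss $\ell(y,\theta)=\min\{(y-\theta)^2,4\Delta^2\}$. An event of probability $O(\gamma^7)$ contributes $O(\gamma\tau^2)$ to its expectation. A \emph{window} is a closed interval $J\subseteq[0,1]$ of length at most $W$, and $\theta_J$ denotes its midpoint.

\subsection{Reduction to a Few Counts}

We arrange bits into groups, where group $k$ has $n_k$ bits and a level $\beta_k$.
\begin{itemize}
\item Users with $b_i<\gamma^3\tau$ are packed greedily into blocks whose allowances total between $\beta_0$ and $(1+\gamma)\beta_0$. A remainder of total less than $\beta_0$ is left unused. Each block supplies the bit of one member, chosen with probability proportional to $b_i$. These bits form group $0$, of level $\beta_0$.
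\item For users with $\gamma^3\tau\le b_i<\beta_{\max}$, round $b_i$ down to a number of the form $\gamma^3\tau q^{-j}$ with $j$ an integer. Users with the same rounded value form a group of that level.
\item Users with $b_i\ge\beta_{\max}$ form the top group, of level $\beta_{\max}$.
\end{itemize}
Empty groups are ignored. There are $K=O(\gamma^{-1}\log(1/\gamma))$ groups. Their counts of ones, $T_k$, are independent $\mathsf{Bin}(n_k,\theta)$ variables, and \eqref{eq:tau} gives
\begin{equation}\label{eq:size}
\sum_kn_k\min\{\beta_k,\tau\}\le1/\tau,\qquad\text{hence}\qquad\sum_kn_k\beta_k\le\gamma^{-23}/\tau .
\end{equation}

\begin{lemma}\label{lem:counts}
For every window $J$, there is an estimator $M_J$ that depends only on $\bm T=(T_k)$, has allowance $q^3\beta_k$ at each bit of group $k$, and satisfies $\bbE_\theta\,\ell(M_J(\bm T),\theta)\le(1+O(\gamma))L(\be)$ for all $\theta\in J$.
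\end{lemma}
\begin{proof}
Take an $\be$-DP estimator $M$ with risk at most $(1+\gamma)L(\be)$. Pass its inputs through the noisy channel of Lemma~\ref{lem:mix}(B), with $\kappa=q^5$. The result has allowances $q^5b_i$ and risk $(1+O(\gamma))L(\be)$. This already gives the required allowances in the rounded groups, where $b_i\le\beta_k/q$.

\emph{Group $0$.} Fix the inputs of the unused users to zero, which multiplies the risk by at most $e^{\beta_0}$. Give the users in blocks independent $\Ber(T_0/n_0)$ inputs. Their allowances total at most $q^4n_0\beta_0$. By Lemma~\ref{lem:mix}(A), a unit change in $T_0$ multiplies probabilities by at most $\exp(q^4\beta_0)\le1+q^3\beta_0$. By the same lemma, given $T_0$, the expected squared error is at most $\exp(\beta_0|T_0-n_0\theta|)$ times its value under $\Ber(\theta)$ inputs. By \eqref{eq:size}, $n_0\beta_0^2\le\gamma^2$, so Hoeffding's inequality shows that this factor has mean $1+O(\gamma)$.

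\emph{The top group.} Let its size be $N$. After the channel, its bits are independent $\Ber(\theta')$, where $\theta'=\kappa\theta+(1-\kappa)/2\in[\gamma/2,1-\gamma/2]$. We alter them before they reach $M$, in one of two ways.

The first way adds to their count an integer $G$ with $\bbP\{G=j\}\propto(1+q^3\beta_{\max})^{-|j|}$. It clips the result to $[0,N]$ and feeds $M$ a uniformly random string with that count. Since $\bbE|G|=O(1/\beta_{\max})$, Lemma~\ref{lem:bin} shows that the law of the string changes by $O(1/(\beta_{\max}\sqrt{\gamma N}))$ in total variation.

The second way discards the bits and draws new ones as if $\theta$ were $\theta_J$. For $\theta\in J$, Lemma~\ref{lem:bin} bounds the change by $O(W\sqrt{N/\gamma})$.

Both ways give the top group the allowance $q^3\beta_{\max}$, and neither affects the other allowances. The product of the two bounds is $O(W/(\gamma\beta_{\max}))=O(\gamma^{14})$. We use the way with the smaller bound, which is $O(\gamma^7)$. This adds $O(\gamma\tau^2)$ to the truncated risk.

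Finally, permute the bits of each group at random before running the estimator. The risk and the allowances are preserved, and the output law now depends only on $\bm T$.
\end{proof}

\subsection{The Linear Program}

Fix a window $J$, and a net $\cN\subseteq J$ of $\gamma^{-O(1)}$ points that contains the endpoints and has spacing at most $\gamma^{24}\tau$. For each group, let
\[
s_k=\max\{1,\lfloor\gamma^3/\beta_k\rfloor\},\qquad R_k=n_kW+\gamma^{-5}\sqrt{n_k}.
\]
Let $\Gamma_k$ be the set of multiples of $s_k$ in $[0,n_k]$ that lie within $R_k+s_k$ of $n_k\theta_J$, and let $\Gamma=\prod_k\Gamma_k$. We have $\gamma^3/2\le s_k\beta_k\le\gamma^{-23}$, and \eqref{eq:size} gives $R_k\beta_k\le\gamma^{-31}+\gamma^{-28}$. Hence $|\Gamma_k|\le\gamma^{-O(1)}$.

Define $\hat T_k\in\Gamma_k$ by clipping $T_k$ to $[\min\Gamma_k,\max\Gamma_k]$ and rounding it at random, without bias, to an adjacent point of $\Gamma_k$. The roundings are independent. Choose a multiple $\rho_k$ of $\gamma^5$ in $[q^2s_k\beta_k,\ qs_k\beta_k]$. The unknowns of the program are probability distributions $p(\cdot\mid\bm z)$ on $\cN$, one for each $\bm z\in\Gamma$:
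\begin{equation}\label{eq:LP}
\begin{aligned}
\text{minimize}\quad&\max_{\theta\in\cN}\ \sum_{\bm z\in\Gamma}\sum_{y\in\cN}\bbP_\theta\{\hat{\bm T}=\bm z\}\,\ell(y,\theta)\,p(y\mid\bm z)\\
\text{subject to}\quad&p(y\mid\bm z)\le(1+\rho_k)\,p(y\mid\bm z')\quad\text{for all $y$, $k$ and all $\bm z,\bm z'$ adjacent in direction $k$}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:LP}
Let $p$ be feasible for \eqref{eq:LP}, and draw $Y_J$ from $p(\cdot\mid\hat{\bm T})$. Then $Y_J$ has allowance $qb_i$ at $x_i$ for every $i$. If the objective of $p$ is within $O(\gamma\tau^2)$ of the minimum, then $\bbE_\theta\,\ell(Y_J,\theta)\le(1+O(\gamma))L(\be)$ for all $\theta\in J$.
\end{lemma}
\begin{proof}
A unit change in $T_k$ moves a probability of at most $1/s_k$ between two adjacent points of $\Gamma_k$. By Lemma~\ref{lem:mix}(A), the allowance at a bit of group $k$ is $\rho_k/s_k\le q\beta_k$. Outside group $0$, this is at most $qb_i$. A user in a block changes the mean of that block's bit by at most $b_i/\beta_0$, so the same lemma gives the allowance $qb_i$.

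To bound the minimum, round the output of $M_J$ from Lemma~\ref{lem:counts} to the nearest point of $\cN$, and call its law $p^\circ(\cdot\mid\bm T)$. For $\theta\in J$, the rounding increases $\sqrt\ell$ by at most $\gamma^{24}\tau$. The restriction of $p^\circ$ to $\Gamma$ is feasible, because
\[
(1+q^3\beta_k)^{s_k}\le1+q^2s_k\beta_k .
\]
This is clear if $s_k=1$, and otherwise follows from $s_k\beta_k\le\gamma^3$.

For $\theta\in J$, Chebyshev's inequality shows that $|T_k-n_k\theta_J|\le R_k$ for all $k$, except with probability $K\gamma^{10}=O(\gamma^7)$. On this event $|\hat T_k-T_k|\le s_k-1$, so $\sum_k\beta_k|\hat T_k-T_k|\le K\gamma^3=O(\gamma)$. Therefore $p^\circ(y\mid\hat{\bm T})\le e^{O(\gamma)}p^\circ(y\mid\bm T)$ for all $y$. With Lemma~\ref{lem:scale}, the minimum of \eqref{eq:LP} is at most $(1+O(\gamma))L(\be)$.

It remains to pass from $\cN$ to $J$. By Lemma~\ref{lem:mix}(A) and \eqref{eq:size}, moving $\theta$ by at most $\gamma^{24}\tau$ changes the law of $Y_J$ by a factor of at most $e^\gamma$. It also changes $\sqrt\ell$ by at most $\gamma^{24}\tau$. Minkowski's inequality and Lemma~\ref{lem:scale} complete the proof.
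\end{proof}

\subsection{The Estimator}

Algorithm~\ref{alg} chooses a window from a pilot estimate and then uses the table for that window. The random shift lets us use the same data in both stages.

\begin{algorithm}[ht]
\caption{Tabulated Private Mean}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $\tau$, the groups and the counts $\bm T$.
\STATE If $\tau=1$, set $\tilde\theta=1/2$. Otherwise set $\tilde\theta=\sum_i\tau\min\{b_i,\tau\}\,x_i+\mathrm{Laplace}(2\tau/\gamma)$, clipped to $[0,1]$.
\STATE Draw $U$ uniformly from $\{0,\tau,2\tau,\ldots,W-\tau\}$. Cut the line into the cells $[U+jW,\,U+(j+1)W)$, $j\in\mathbb{Z}$.
\STATE Let $J$ be the closure of the cell containing $\tilde\theta$, intersected with $[0,1]$.
\STATE Solve \eqref{eq:LP} for $J$ to within $O(\gamma\tau^2)$, and draw $Y_J$.
\STATE \textbf{return} $Y_J$ clipped to $[\tilde\theta-\Delta,\tilde\theta+\Delta]$.
\end{algorithmic}
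\end{algorithm}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:apx}}]
\emph{Privacy.} The pilot has privacy loss at most
\[
\frac\gamma2\min\{b_i,1\}\le\frac{\gamma b_i}{1+b_i}\le\log\frac{1+b_i}{1+qb_i}
\]
for user $i$. For each fixed $(\tilde\theta,U)$, the second stage has loss at most $\log(1+qb_i)$ by Lemma~\ref{lem:LP}. These add up to at most $\epsilon_i$.

\emph{Risk.} If $\tau<1$, then \eqref{eq:tau} is an equality. The pilot's weights then sum to one, and their squares sum to at most $\tau^2$. So in both cases $\bbE(\tilde\theta-\theta)^4=O(\tau^4/\gamma^4)$.

If $|\tilde\theta-\theta|\le\Delta$, the squared error of the output is at most $\ell(Y_J,\theta)$. Otherwise it is at most $4(\tilde\theta-\theta)^2\le4(\tilde\theta-\theta)^4/\Delta^2$, whose mean is $O(\gamma^2\tau^2)$.

Imagine that $Y_J$ is drawn for every possible window. Let $J^\circ$ be the window obtained from $\theta$ in place of $\tilde\theta$. It depends only on $U$, so Lemma~\ref{lem:LP} bounds $\bbE\,\ell(Y_{J^\circ},\theta)$. Each multiple of $\tau$ is a cell boundary with probability $\tau/W$, so
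\[
\bbP\{J\ne J^\circ\}\le\frac{\bbE|\tilde\theta-\theta|+\tau}{W}=O(\gamma^7).
\]
Thus $\bbE\,\ell(Y_J,\theta)\le\bbE\,\ell(Y_{J^\circ},\theta)+O(\gamma\tau^2)$. By Lemma~\ref{lem:scale}, the risk is at most $(1+O(\gamma))L(\be)$.

\emph{Time.} To find $\tau$, test \eqref{eq:tau} at the median of the unresolved $b_i$, and absorb half of them into a running sum or a running count. With linear-time selection this takes $O(n)$ steps in total, and it leaves a quadratic equation. The groups, and the laws of the $\hat T_k$ for all $\theta\in\cN$, take $\gamma^{-O(1)}n$ steps.

The program has size $\gamma^{-O(K)}$. Round its objective coefficients to multiples of $\gamma\tau^2/|\Gamma|$, which changes the objective by at most $\gamma\tau^2$, and divide them by $\tau^2$. All its data are now rationals with $O(K\log(1/\gamma))$ bits. A polynomial-time linear programming algorithm solves it exactly in time $\gamma^{-O(K)}=\exp(O(\gamma^{-1}\log^2(1/\gamma)))$.
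\end{proof}

\begin{rem}[Small Total Budget]\label{rem:fptas}
If $S\le3/2$, the dependence on $1/\gamma$ can be made polynomial. Drop the users with $\epsilon_i<\gamma/n$, which multiplies the minimax risk by at most $e^\gamma$. Round the other levels down to multiples of $\gamma^2/n$. Each allowance keeps at least a fraction $1-2\gamma$ of its value, so by Lemma~\ref{lem:mix}(B) this costs a factor of at most $(1-2\gamma)^{-2}$. There are now $O(n/\gamma^2)$ subset sums, and dynamic programming lets us run $M^*$ in time $O(n^2/\gamma^2)$. So the instances behind Theorem~\ref{thm:hard} are not hard at inverse-polynomial accuracy.
\end{rem}

\section{Conclusion}\label{sec:con}

For bounded mean estimation under heterogeneous pure DP, every fixed factor above one can be reached in linear time. Exponentially accurate optimality cannot be reached in worst-case polynomial time unless the polynomial hierarchy collapses, because optimal estimators encode the subset sums of the demands. Two questions remain. We do not know whether time polynomial in $n$ and $1/\gamma$ suffices for arbitrary demands. We also do not know whether the hardness persists when the demands are restricted so that the minimax risk tends to zero.

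\appendix[Lemmas]

\begin{lemma}\label{lem:mix}
Let $M$ be an algorithm on $\{0,1\}^n$ with allowance $b_i=e^{\epsilon_i}-1$ at bit $i$.
\begin{itemize}
\item[A)] Suppose bit $i$ is drawn from $\Ber(p)$ independently of the others. Replacing $p$ by $p'$ multiplies the expectation of any non-negative function of the output by at most $1+|p-p'|\,b_i$.
\item[B)] Let $0<\kappa\le1$. Keep each bit with probability $\kappa$, and otherwise replace it by a fair coin. Run $M$, map its output $y$ to $(y-(1-\kappa)/2)/\kappa$, and clip to $[0,1]$. The result has allowances $\kappa b_i$ and risk at most $E(M)/\kappa^2$.
\end{itemize}
\end{lemma}
\begin{proof}
For (A), let $e_0$ and $e_1$ be the expectations given the two values of the bit. The change is $|p-p'|\,|e_1-e_0|\le|p-p'|\,b_i\min\{e_0,e_1\}$, and the original expectation is at least $\min\{e_0,e_1\}$.

For (B), the bit passed to $M$ is $\Ber(\kappa x_i+(1-\kappa)/2)$, so (A) gives the allowances. Under $\Ber(\theta)$ data, $M$ estimates $\kappa\theta+(1-\kappa)/2$ with mean-squared error at most $E(M)$. The affine map divides this error by $\kappa^2$, and clipping does not increase it.
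\end{proof}

\begin{lemma}\label{lem:bin}
Let $p,p'\in[\gamma/2,1-\gamma/2]$ and $T\sim\mathsf{Bin}(N,p)$. For an integer $j$, the total variation distance between $T$ and $T+j$ is $O(|j|/\sqrt{\gamma N})$. The distance between $\Ber(p)^N$ and $\Ber(p')^N$ is $O(|p-p'|\sqrt{N/\gamma})$.
\end{lemma}
\begin{proof}
By unimodality, the distance between $T$ and $T+1$ is the largest point mass of $T$, which is $O(1/\sqrt{Np(1-p)})$. The triangle inequality handles general $j$. The second claim follows from Pinsker's inequality and $D_{\mathsf{KL}}(\Ber(p)\|\Ber(p'))\le(p-p')^2/(p'(1-p'))$.
\end{proof}

\end{document}
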